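# On linear convergence of surrogate projection methods without linear regularity in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a surrogate projection method for finding a common point of finitely many closed convex sets in $\mathbb R^d$. It stores all halfspaces generated by approximate projections of the iterates, and it is Fejér monotone. We assume that at each iteration some new halfspace has depth at least a known fraction $\beta$ of the distance to the remotest set. Then, for every consistent problem, the smallest residual found decreases geometrically, with a ratio that depends only on $d$ and $\beta$. Under Hölder regularity the iterates themselves converge linearly. Thus, in finite dimensions and with stored halfspaces, the linear regularity required in the rate theorems of Kiwiel and Lopuch can be weakened to Hölder regularity. Our bounds count iterations only, and their constants grow very rapidly with $d$.

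**Keywords**

Convex feasibility problems, surrogate inequalities, Fejér monotonicity, linear convergence, Hölder regularity.

## 1 INTRODUCTION

Let $C_1,\dots,C_N\subset\mathbb R^d$ be closed convex sets that have a common point. We study the *convex feasibility problem*

$$\text{find } x\in C:=\textstyle\bigcap_{i=1}^N C_i, \tag{1}$$

and measure infeasibility by the *residual* $f=\max_i d_{C_i}$, where $d_D$ denotes the distance function of a set $D$.

The methods of Kiwiel (1995) and Kiwiel and Lopuch (1996) replace some of the sets by halfspaces and project the iterate on a surrogate halfspace. The main rate results of Kiwiel and Lopuch (1996, Thms 29, 30 and 32), which extend those of Bauschke and Borwein (1996), give linear convergence in a Hilbert space for linearly focusing algorithms with suitable controls and relaxations. They require *bounded linear regularity*: on each bounded set, $d_C\le\kappa f$ for some $\kappa$. This fails already for two tangent discs.

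Under the weaker Hölder condition $d_C\le\kappa f^\gamma$ with $\gamma<1$, the general published estimates for projection methods are sublinear (Borwein, Li and Yao, 2014; Borwein, Li and Tam, 2017; Drusvyatskiy, Li and Wolkowicz, 2017; Liu and Lourenço, 2024). Linear convergence without linear regularity is known for circumcentred reflections on special families of problems (Arefidamghani et al., 2021).

The methods closest to ours project on polyhedra formed from several halfspaces. They converge linearly under sharpness (Devanathan and Boyd, 2024) and superlinearly under constraint qualifications and further conditions (Pang, 2015; Barros, Behling and Guigues, 2025). The centre of gravity method (Levin, 1965; Newman, 1965) reduces the best residual geometrically without any regularity, but its steps are not projections on halfspaces containing $C$, and they may lead away from the solutions.

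We show that a geometric decrease can be obtained by surrogate projections alone. Our method consults the sets only at its iterates, through linearly focusing approximate projections with any known constant $\beta>0$ (see (3) below). For every problem (1) it gives

$$\min_{k\le n}f(x^k)\le d_C(x^0)\,e^{1-n/A},\qquad A=A(d,\beta).$$

Under Hölder regularity with exponent $\gamma$, its iterates converge linearly with rate $e^{-\gamma/A}$, whatever the value of $\kappa$.

These results concern one particular choice of surrogates, built from all past halfspaces, and not every method of Kiwiel and Lopuch (1996). We do not bound the work spent on the stored data, and our constant $A$ is far too large for practical use. Some dependence on $d$ is unavoidable, and the geometric order cannot be improved in general.

The algorithm is stated in §2 and its iterations are counted in §3. The convergence theorems and two limiting examples are in §4.

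We write $P_D$ for the projector on a closed convex set $D$, $B(x,\rho)$ for a closed ball, and $\operatorname{vol}$ for volume. For a compact convex set $Q$, $w(Q)$ is the sum of the lengths of its projections on the coordinate axes. Let $V_0=0$ and $V_d=4d(V_{d-1}+1)$. The following lemma selects central points of nested sets with little movement. Recursion on hyperplanes was used to chase nested sets by Bansal et al. (2018); we need centrality as well.

**Lemma 1** *There is a rule that, given nonempty compact convex sets $Q_0\supset Q_1\supset\cdots$ in $\mathbb R^d$, chooses $z^j\in Q_j$ from the knowledge of $Q_0,\dots,Q_j$ so that*

$$z^j-5^{-d}(Q_j-z^j)\subset Q_j\quad\forall j,\qquad \sum_j\|z^{j+1}-z^j\|\le V_d\,w(Q_0). \tag{2}$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. The rule works in rounds. If a round starts with the set $Q$, choose a coordinate $i$ for which the projection of $Q$ is longest. After a translation this projection is $[-2h,2h]$, with $4h\ge w(Q)/d$. If $h=0$, the only point of $Q$ is kept forever. Otherwise the round lasts while the projection of $Q_j$ contains $[-h,h]$, and during it we apply the $(d-1)$-dimensional rule to the sections $Q_j\cap\{y:y_i=0\}$.

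The movement in this round, including the passage to the next one, is at most $(V_{d-1}+1)w(Q)$. The next round starts with a set $Q'$ such that $w(Q')\le(1-\frac1{4d})w(Q)$. Summing a geometric series gives the second part of (2).

For the first part, translate within the hyperplane so that $z^j=0$, and let $y\in Q_j$. Choose $y'\in Q_j$ with $|y_i'|=h$ and $y_iy'_i\le0$. Put $\omega=|y_i|/h\le2$ and $\sigma=5^{1-d}$. The point $(y+\omega y')/(1+\omega)$ lies in the section, so $y''=-\sigma(y+\omega y')/(1+\omega)\in Q_j$. Hence $Q_j$ contains

$$\frac{(1+\omega)y''+\sigma\omega y'}{1+\omega+\sigma\omega}=\frac{-\sigma y}{1+\omega+\sigma\omega}.$$

The denominator is at most 5 and $0\in Q_j$, so $-5^{-d}y\in Q_j$. ∎

## 2 THE ALGORITHM AND ITS BASIC PROPERTIES

Fix $\beta\in(0,1]$ and put $b=4+4dV_d$ and $\eta=1/(16b^2)$. The parameter $\delta$ below will be fixed in Lemma 9, in terms of $d$ and $\beta$ only.

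**Algorithm 2**

**Step 0** (*Initiation*). Choose $x^0\in\mathbb R^d$ and $\delta\in(0,1]$. Put $m_{-1}\equiv0$ and $n=0$.

**Step 1** (*Halfspace selection*). For each $i$ in a nonempty working set $\hat I^{(n)}\subset\{1,\dots,N\}$, obtain the projection $x^{in}$ of $x^n$ on some closed convex superset of $C_i$. These choices are arbitrary, subject to

$$\max_{i\in\hat I^{(n)}}\|x^n-x^{in}\|\ge\beta f(x^n). \tag{3}$$

If all $x^{in}$ equal $x^n$, stop: $x^n\in C$. Otherwise let the *model* $m_n$ be the pointwise maximum of $m_{n-1}$ and the functions

$$\langle x^n-x^{in},\,\cdot-x^{in}\rangle/\|x^n-x^{in}\|,\qquad i\in\hat I^{(n)},\ x^{in}\ne x^n,$$

and let $K_n=\{y:m_n(y)=0\}$.

**Step 2** (*Updating*). Perform the following in order.

- (a) Set $a=x^n$ and $r=m_n(x^n)$ if $n=0$, or if $m_n(x^n)\le r/2$, or if both $m_n(x^n)\le2r/\beta$ and $\|x^n-a\|\ge\eta^2s/4$.
- (b) If (a) applied or $d_{K_n}(a)>2s$, set $s=d_{K_n}(a)$, $u=(P_{K_n}a-a)/s$ and $t=1$.
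- (c) Let $L_n=\{y:m_n(y)\le r/4\}$. If $t=1$ and $d_{L_n}(a)>\eta s$, set $t=\eta/2$.

A new *stage* begins at iteration $n$ if (a) applied. A new *epoch* begins if any of the three updates was made.

**Step 3** (*Target construction*). Let

$$T_n=\{a+\omega(y-a):y\in L_n,\ t\le\omega\le1\},\qquad Q_n=T_n\cap B(a,2\eta s).$$

Choose $z^n\in Q_n$ by the rule of Lemma 1, restarted at the beginning of each epoch. Let $D_n=(T_n+\delta z^n)/(1+\delta)$.

**Step 4** (*Projection*). With

$$G_n(\tau)=\|x^n+\tau u-z^n\|^2-\|P_{D_n}(x^n+\tau u)-z^n\|^2,$$

find $\tau_n\in[0,\eta s]$ such that $\tau_ns=\delta G_n(\tau_n)$. Set $x^{n+1}=P_{D_n}(x^n+\tau_nu)$.

**Step 5.** Replace $n$ by $n+1$ and return to Step 1.

Projections on level sets of a model come from level methods (Lemaréchal, Nemirovskii and Nesterov, 1995). Here the target is shrunk towards $z^n$, so that the next iterate lies well inside it. The shift $\tau_nu$ compensates for this overshoot and restores Fejér monotonicity.

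The models are convex and 1-Lipschitz, and $0\le m_{n-1}\le m_n\le f$. By (3), $m_n(x^n)\ge\beta f(x^n)>0$. The sets $T_n$ and $D_n$ are closed and convex, with

$$C\subset K_n\subset L_n\subset T_n,\qquad z^n\in D_n\subset T_n.$$

Unless stated otherwise, $a,r,s,u,t$ denote the values after Step 2 of iteration $n$. Since $K_n$ decreases, and $L_n$ decreases within a stage, Step 2 ensures that

$$\beta f(a)\le r\le s\le d_{K_n}(a)\le2s,\qquad\langle u,c-a\rangle\ge s\quad\forall c\in K_n, \tag{4}$$

$$d_{T_n}(a)=t\,d_{L_n}(a)\le\eta s,\qquad d_{T_n}(a)\ge\eta^2s/2\quad\text{if }t<1. \tag{5}$$

In particular, the sets $Q_n$ of one epoch are nonempty and nested, as Lemma 1 requires. By convexity and $m_n(a)\le r/\beta$,

$$m_n\le\lambda\text{ on }T_n,\quad\text{where }\lambda:=r/4\text{ if }t=1,\quad\lambda:=r/\beta\text{ if }t<1. \tag{6}$$

**Lemma 3** *At each iteration that does not stop:*

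(i) *$\tau_n$ exists and $\|x^{n+1}-a\|\le s/4$.*

(ii) *$\|x^{n+1}-c\|\le\|a-c\|+4\delta s$ for all $c\in L_n$.*

(iii) *$\langle x^{n+1}-x^n,c-x^{n+1}\rangle\ge0$ for all $c\in K_n$.*

(iv) *$\|x^{n+1}-x^n\|\ge(\beta\eta^2/8)\,m_n(x^n)$.*

*Proof.* Within a stage, each value of $s$ is used in at most two epochs, and each change more than doubles it. Hence the values of $s$ over the epochs of the stage so far, including the current one, sum to at most $4s$.

(i) We show by induction that during an epoch the distance of the iterate from $a$ grows by at most $b\eta s$. Let the current epoch begin at $n_0$. The stage began at $a$, so the claim for its earlier epochs gives $\|x^{n_0}-a\|\le3b\eta s$. By Lemma 1, the points $z^j$ move by at most $4dV_d\eta s$ in total during the epoch. Put

$$\rho=\|x^{n_0}-z^{n_0}\|+4dV_d\eta s\le\|x^{n_0}-a\|+(b-2)\eta s\le(4b-2)\eta s.$$

Suppose that

$$\|x^{j+1}-z^j\|\le\|x^j-z^j\|-\tau_j/\delta \tag{7}$$

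for $n_0\le j<n$. Then $\|x^n-z^n\|\le\rho$, so $\|x^n+\tau u-z^n\|\le4b\eta s\le s/4$ for $\tau\in[0,\eta s]$. Since $z^n\in D_n$, on this interval we have $0\le\delta G_n\le16b^2\eta^2s^2=\eta s^2$. Thus $\tau_n$ exists by the intermediate value theorem.

Let $\alpha=\|x^n+\tau_nu-z^n\|$ and $\alpha_+=\|x^{n+1}-z^n\|$, so that $\alpha_+\le\alpha\le s/4$. From $\tau_ns=\delta(\alpha^2-\alpha_+^2)$ we get

$$2\tau_n/\delta\le\alpha-\alpha_+\le\|x^n-z^n\|+\tau_n-\alpha_+.$$

As $\delta\le1$, this proves (7) for $j=n$. Summing (7) gives

$$\|x^{n+1}-z^n\|+\sum_{j=n_0}^n\tau_j/\delta\le\rho. \tag{8}$$

Therefore $\|x^{n+1}-a\|\le\rho+2\eta s\le\|x^{n_0}-a\|+b\eta s\le s/4$, which completes the induction.

(ii) Let $c\in L_n$. Then $c\in T_j$ for all iterations $j\le n$ of the stage. For $n_0\le j\le n$, put

$$\phi_j(x)=\|x+\delta(x-z^j)-c\|=(1+\delta)\Big\|x-\frac{c+\delta z^j}{1+\delta}\Big\|.$$

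Since $(c+\delta z^j)/(1+\delta)\in D_j$, we have $\phi_j(x^{j+1})\le\phi_j(x^j)+2\tau_j$. Also

$$|\phi_{j+1}(x)-\phi_j(x)|\le\delta\|z^{j+1}-z^j\|,\qquad\big|\phi_j(x)-\|x-c\|\big|\le\delta\|x-z^j\|.$$

Summing and using (8), we obtain

$$\|x^{n+1}-c\|\le\|x^{n_0}-c\|+4\delta\rho\le\|x^{n_0}-c\|+\delta s.$$

Adding these estimates over the epochs of the stage proves (ii).

(iii) Let $v=x^{n+1}-x^n-\tau_nu$. Then $G_n(\tau_n)=\|v\|^2+2\langle v,z^n-x^{n+1}\rangle$. For $c\in K_n$, the projection inequality at the point $(c+\delta z^n)/(1+\delta)\in D_n$ gives

$$\langle v,c-x^{n+1}\rangle\ge-\delta\langle v,z^n-x^{n+1}\rangle\ge-\delta G_n(\tau_n)/2=-\tau_ns/2.$$

By (4) and (i), $\langle\tau_nu,c-x^{n+1}\rangle\ge3\tau_ns/4$. Add the two inequalities.

(iv) Let $\mu=m_n(x^n)$. If $\mu>2\lambda$, then $\|x^{n+1}-x^n\|\ge\mu-\lambda\ge\mu/2$ by (6). Suppose $\mu\le2\lambda$. After Step 2 we always have $\mu>r/2$, so $t<1$ and $\mu\le2r/\beta$. Then $\|x^n-a\|<\eta^2s/4$, either because $a=x^n$ or because the test in (a) failed. By (4) and (5),

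$$\|x^{n+1}-x^n\|\ge\eta^2s/4\ge\eta^2r/4\ge\beta\eta^2\mu/8.\qquad∎$$

**Remark 4** By Lemma 3(iii), $x^{n+1}=P_{\hat H^n}x^n$ for the halfspace

$$\hat H^n=\{y:\langle x^n-x^{n+1},y-x^{n+1}\rangle\le0\}\supset K_n\supset C.$$

By Farkas' lemma, its inequality is a nonnegative combination of the stored inequalities, possibly with an increased right side. Lemma 3(iv) is the depth condition of Kiwiel and Lopuch (1996, Algorithm 2, Step 3), with $\lambda_{\min}=\beta\eta^2/8$. Thus each step is an unrelaxed surrogate projection, and

$$\|x^{n+1}-c\|^2\le\|x^n-c\|^2-\|x^{n+1}-x^n\|^2\quad\forall c\in C. \tag{9}$$

**Remark 5** Condition (3) holds if each working set contains a remotest index and the projections are linearly focusing from the start, that is, $\|x^n-x^{in}\|\ge\beta d_{C_i}(x^n)$ for all $n$ and $i\in\hat I^{(n)}$. This covers the controls in Thms 30 and 32 of Kiwiel and Lopuch (1996). For the $p$-intermittent control of their Thm 29, one may keep the iterate fixed while $p$ consecutive working sets are examined and take their union as $\hat I^{(n)}$. This introduces null steps and multiplies our iteration bounds by $p$.

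## 3 BASIC ESTIMATES

In this section a *constant* is a positive number that depends only on $d$ and $\beta$. We first count stages and then iterations.

Let $a_k$ and $r_k$ be the values of $a$ and $r$ in stage $k$. If this stage is completed, let $s_k$, $m^k$ and $K^k$ be the values of $s$, $m_n$ and $K_n$ at its last iteration, and let $c_k=P_{K^k}a_k$. By (4), Step 2 and Lemma 3, for completed stages we have

$$f(a_k)\le r_k/\beta,\qquad\|c_k-a_k\|\le2s_k,\qquad\|a_{k+1}-a_k\|\le s_k/4, \tag{10}$$

$$r_{k+1}\le2r_k/\beta,\qquad s_{k+1}\ge s_k/2, \tag{11}$$

$$\|a_{k+1}-c\|\le\|a_k-c\|+4\delta s_k\quad\text{if }m^k(c)\le r_k/4. \tag{12}$$

The second part of (11) holds because throughout stage $k+1$ we have $s\ge d_{K^k}(a_{k+1})\ge3s_k/4$.

Call stage $k$ *long* if $\|a_{k+1}-a_k\|\ge\eta^2s_k/4$. If it is not long, then $r_{k+1}\le r_k/2$. A long stage may increase $r$, and the main task is to show that such increases cannot accumulate. We use the affine functions

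$$g_k(c)=\|a_{k+1}-c\|^2-\|a_k-c\|^2.$$

**Definition 6** A run of consecutive completed stages, renumbered $0,\dots,J$ with $J\ge1$, is *calm* if there are a convex set $\Omega$ containing all its points $a_k,c_k$ and a number $\nu\ge0$ such that

$$g_k(c)\le\nu\quad\text{whenever }k<J,\ c\in\Omega,\ m^k(c)\le r_k/4, \tag{13}$$

$$2J\nu<(\beta/8)(\eta^2/4)^2\min_{0\le k\le J}s_k^2. \tag{14}$$

In a calm run, for $k<J$,

$$g_k(c)\le2\nu-(\beta/8)\|a_{k+1}-a_k\|^2\quad\text{if }c\in\Omega,\ m^k(c)\le r_k/8. \tag{15}$$

To see this, apply (13) to $c+(\beta/8)(a_k-c)$, where $m^k\le r_k/4$ by (10), and use $g_k(a_k)=\|a_{k+1}-a_k\|^2$.

The constants in the next two lemmas do not depend on $J$ or $\delta$. The first proof ends with a pigeonhole argument of the Erdős–Szekeres type.

**Lemma 7** *There is a constant $E\ge1$ such that in every calm run $r_l\le Er_j$ whenever $j\le l$.*

*Proof.* Let $\zeta=16/\beta^2$, $q=2^{2^d}$ and $E=\zeta^q$. Suppose that $r_l>Er_j$. For $p=0,\dots,q$, let $k_p$ be the last index $k\in[j,l]$ with $r_k\le\zeta^pr_j$, and put $y_p=a_{k_p}$. Note that $k_p<l$. If $p<p'$ and $k_{p'}\le k\le l$, then (10) and (11) give

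$$r_k>(\beta/2)\zeta^{p'}r_j\ge(8/\beta)r_{k_p}\ge8f(y_p).$$

In particular, both $k_p$ and $r_{k_p}$ increase strictly with $p$.

Let $p<p'<p''$. For $k_{p'}\le k<k_{p''}$, (15) applies with $c=y_p$. One of these stages is long, since $r$ has increased. Summing (15) and using (14), we get

$$\|y_{p''}-y_p\|<\|y_{p'}-y_p\|. \tag{16}$$

For each $p'$, consider the family of closed coordinate orthants that contain $y_{p'}-y_p$ for some $p<p'$. There are only $q$ possible families, so two indices $p'<p''$ have the same one. An orthant containing $y_{p''}-y_{p'}$ then also contains $y_{p'}-y_p$ for some $p<p'$. These two vectors have a nonnegative inner product, which contradicts (16). ∎

**Lemma 8** *There is an integer constant $h$ with the following property. If stages $k_0,\dots,k_0+h$ belong to a calm run and $r_j\le2E^3r_k$ for all $j,k\in[k_0,k_0+h]$, then $s_{k_0+h}\ge2s_{k_0}$.*

*Proof.* Let $F=2E^3$ and fix $l\in[k_0,k_0+h]$. For $j\in[k_0,l]$, put $v_j=a_j-a_l$ and $S_j=\sum_{k=j}^ls_k^2$. We claim that, for a constant $\Gamma\ge1$,

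$$S_j\le\Gamma(\|v_j\|^2+s_l^2),\qquad\langle v_j,v_{j'}\rangle\le\Gamma S_{j'}\qquad\forall j,j'\in[k_0,l]. \tag{17}$$

Since $m^k(c_l)=0$ for $k\le l$, we may sum (15) with $c=c_l$. By (10) and (14), this gives

$$\frac\beta8\sum_{k=j}^{l-1}\|a_{k+1}-a_k\|^2\le\|a_j-c_l\|^2-\|a_l-c_l\|^2+s_l^2\le2\|v_j\|^2+5s_l^2.$$

For $k\in[j,l]$, let $k'\ge k$ be the first index such that stage $k'$ is long or $k'=l$. Then $2^{k'-k}\le r_k/r_{k'}\le F$ and $s_k\le2^{k'-k}s_{k'}$. Hence

$$S_j\le2F^2\Big(s_l^2+16\eta^{-4}\sum_{k=j}^{l-1}\|a_{k+1}-a_k\|^2\Big),$$

and the first part of (17) follows.

Next let $k_0\le k<l$ and $\omega=\beta/(4F)$. At the point $c_k+\omega(a_j-c_k)$ we have $m^k\le\omega r_j/\beta\le r_k/4$, so (13) applies there. Since $g_k(c_k)\ge-4s_k^2$ and $\nu\le s_k^2$, we get $g_k(a_j)\le5s_k^2/\omega$. Summation over $j'\le k<l$ yields

$$2\langle v_j,v_{j'}\rangle-\|v_{j'}\|^2\le5S_{j'}/\omega.$$

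The case $j=j'$ gives $\|v_{j'}\|^2\le5S_{j'}/\omega$, and the second part of (17) follows.

Now put $j_0=l$. As long as possible, let $j_{p+1}$ be the largest $j\in[k_0,j_p)$ with $S_j\ge16\Gamma^4S_{j_p}$. By (11), $S_{j-1}\le5S_j$, so $S_{j_{p+1}}\le80\Gamma^4S_{j_p}$. For $p\ge1$, (17) gives $\|v_{j_p}\|^2\ge S_{j_p}/(2\Gamma)$. Thus for $1\le p<p'$,

$$\frac{\langle v_{j_p},v_{j_{p'}}\rangle}{\|v_{j_p}\|\,\|v_{j_{p'}}\|}\le2\Gamma^2\big(S_{j_p}/S_{j_{p'}}\big)^{1/2}\le\frac12.$$

A comparison of volumes shows that at most $3^d$ unit vectors can have mutual distances at least 1. Hence the construction stops at some $p\le3^d$, and

$$U_l:=\sum_{k=k_0}^ls_k^2\le\Gamma's_l^2,\qquad\Gamma'=(80\Gamma^4)^{3^d+1}.$$

This holds for every $l\in[k_0,k_0+h]$. Therefore $U_l\ge(1+1/\Gamma')U_{l-1}$ for $l>k_0$, and

$$s_{k_0+h}^2\ge(1+1/\Gamma')^hs_{k_0}^2/\Gamma'.$$

Since $\Gamma'$ does not depend on $h$, we can choose $h$ with $(1+1/\Gamma')^h\ge4\Gamma'$. ∎

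**Lemma 9** *Let $\psi_k=(h+1)\log_2r_k-\log_2s_k$. There are constants $J\in\mathbb N$ and $\delta\in(0,1]$ such that, when Algorithm 2 uses this $\delta$, we have $\psi_{k+J}\le\psi_k-1$ whenever stage $k+J$ is completed.*

*Proof.* Let $M=\lceil(h+1)\log_2E\rceil+1$, $J=Mh$ and $Y=2^{J+1}(2/\beta)^{(h+1)J}$. Choose $\delta\in(0,1]$ so that

$$32\,\delta J(J+2)Y^2<(\beta/8)(\eta^2/4)^2\,4^{-J}.$$

Renumber the stages so that $k=0$. If $s_j>Ys_0$ for some $j\le J$, then (11) gives $s_J\ge2^{-J}Ys_0$ and $r_J\le(2/\beta)^Jr_0$, so $\psi_J\le\psi_0-1$.

Otherwise $2^{-J}s_0\le s_j\le Ys_0$ for all $j\le J$. By (10), the points $a_j,c_j$ lie in $\Omega=B(a_0,(J+2)Ys_0)$. By (12), condition (13) holds with $\nu=16\delta(J+2)Y^2s_0^2$. The choice of $\delta$ gives (14), so the run is calm.

Divide it into $M$ windows $[k_0,k_0+h]$, where $k_0=0,h,\dots,J-h$. Call a window *falling* if it contains an index $j$ with $r_j<r_{k_0}/(2E^2)$.

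- In a falling window, $r_{k_0+h}\le r_{k_0}/(2E)$ by Lemma 7, and $s_{k_0+h}\ge2^{-h}s_{k_0}$ by (11).
- In any other window, all $r_j$ lie in $[r_{k_0}/(2E^2),Er_{k_0}]$, so $s_{k_0+h}\ge2s_{k_0}$ by Lemma 8.

Let $\mu$ windows be falling. Applying Lemma 7 to each of the $\mu+1$ gaps before, between and after them, we obtain $r_J\le2^{-\mu}Er_0$. Moreover, $s_J\ge2^{M-\mu-h\mu}s_0$. Hence $\psi_J-\psi_0\le(h+1)\log_2E-M\le-1$. ∎

From now on $\delta$ has the value given by Lemma 9.

A single stage may contain many iterations. We count them by a volume argument in the spirit of the centre of gravity method. Put

$$\Phi(m;a,r,s)=\int_{\mathbb R^d}\exp\Big(-\frac{m(y)}r-\frac{\|y-a\|}s\Big)\,dy.$$

**Lemma 10** *There is a constant $\vartheta<1$ with the following property. Suppose that iteration $n+1$ does not stop. Let $(a,r,s)$ and $(a',r',s')$ be the values after Step 2 of iterations $n$ and $n+1$.*

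(i) *If no stage begins at $n+1$, then $\Phi(m_{n+1};a,r,s)\le\vartheta\,\Phi(m_n;a,r,s)$.*

(ii) *With $\chi=\max\{1,r'/r,s'/s\}$, we have $\Phi(m_{n+1};a',r',s')\le e^{1/4+1/\beta}\chi^d\,\Phi(m_{n+1};a,r,s)$.*

*Proof.* (i) We first compare the integral with $\operatorname{vol}Q_n$. Let $W=L_n\cap B(a,3s)$, $c=P_{K_n}a$ and $\varphi(y)=m_n(y)/r+\|y-a\|/s$. If $\xi\ge1$ and $\varphi(y)\le\xi$, then $c+(y-c)/(4\xi)\in W$, by convexity and (4). Hence

$$\Phi(m_n;a,r,s)=\int_0^\infty e^{-\xi}\operatorname{vol}\{\varphi\le\xi\}\,d\xi\le4^d(1+d!)\operatorname{vol}W.$$

For $\bar y=P_{T_n}a$, (5) gives $\bar y+(\eta/3)(W-\bar y)\subset Q_n$. Therefore

$$\Phi(m_n;a,r,s)\le(12/\eta)^d(1+d!)\operatorname{vol}Q_n. \tag{18}$$

Now let

$$Z=x^{n+1}+\frac\delta{1+\delta}\big((Q_n-z^n)\cap(z^n-Q_n)\big).$$

This set is symmetric about $x^{n+1}$. It lies in $T_n$ because $x^{n+1}\in D_n$, and in $B(a,s)$ by Lemma 3(i). By (2),

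$$\operatorname{vol}Z\ge(5^{-d}\delta/2)^d\operatorname{vol}Q_n. \tag{19}$$

The test in Step 2(a) fails at $n+1$. Together with (5), this gives $m_{n+1}(x^{n+1})>2\lambda$, with $\lambda$ as in (6). By convexity and symmetry, $m_{n+1}>2\lambda$ on at least half of $Z$. On that part, (6) gives $m_{n+1}\ge m_n+r/4$ and $\varphi\le1+1/\beta$. So replacing $m_n$ by $m_{n+1}$ decreases the integral by at least

$$\tfrac12e^{-1-1/\beta}(1-e^{-1/4})\operatorname{vol}Z.$$

Combining this with (18) and (19) proves (i).

(ii) Write $m=m_{n+1}$. Since $\|a'-a\|\le s/4$,

$$\Phi(m;a',r',s')\le\Phi(m;a',\chi r,\chi s)\le e^{1/4}\Phi(m;a,\chi r,\chi s).$$

Substitute $y'=a+(y-a)/\chi$ in the last integral and use $m(y')\le m(a)+m(y)/\chi\le r/\beta+m(y)/\chi$. ∎

## 4 LINEAR CONVERGENCE AND HÖLDER REGULARITY

If the algorithm stops, we extend $\{x^n\}$ by repeating its last term.

**Theorem 11** *For every $d\ge1$ and $\beta\in(0,1]$ there is $A=A(d,\beta)$ with the following property. For any closed convex sets $C_1,\dots,C_N\subset\mathbb R^d$ with $C\ne\emptyset$, any $x^0$ and any choices at Step 1 satisfying (3), Algorithm 2 with $\delta$ from Lemma 9 gives*

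$$\min_{k\le n}f(x^k)\le d_C(x^0)\,e^{1-n/A}\qquad\forall n\ge0. \tag{20}$$

*Moreover, $\{x^n\}$ is Fejér monotone with respect to $C$ and converges to a point of $C$.*

*Proof.* Let $R=d_C(x^0)$ and fix $n$. We may assume that the left side of (20) is positive. Write it as $\varepsilon R$, where $\varepsilon\in(0,1]$, and put $\Lambda=1+\ln(1/\varepsilon)$. Below, $O(\Lambda)$ denotes a quantity bounded by $\Lambda$ times a number depending only on $d$ and $\beta$.

By (4) and (9), at iterations $0,\dots,n$ we have

$$\beta\varepsilon R\le r\le s\le R. \tag{21}$$

So the numbers $\psi_k$ of the completed stages lie in an interval of length $O(\Lambda)$. By Lemma 9, only $O(\Lambda)$ stages begin at these iterations.

The value of $s$ decreases only at the beginning of a stage, and then by a factor of at most 2. By (21), the positive increments of $\ln s$ therefore sum to $O(\Lambda)$. Each update in Step 2(b) either begins a stage or more than doubles $s$, so $(a,r,s)$ changes $O(\Lambda)$ times. Since $r'/r\le2/\beta$, the logarithms of the factors in Lemma 10(ii), taken over these changes, sum to $O(\Lambda)$.

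Let $\Phi_j=\Phi(m_j;a,r,s)$, with the values after Step 2 of iteration $j$. Enlarging the model never increases $\Phi$, and Lemma 10(i) applies at all but $O(\Lambda)$ iterations. Hence

$$\ln\Phi_n-\ln\Phi_0\le-n\ln(1/\vartheta)+O(\Lambda).$$

Let $I_d=\int e^{-\|y\|}dy$. Then $\Phi_0\le I_dR^d$. Since $m_n(y)\le r/\beta+\|y-a\|$, (21) gives $\Phi_n\ge e^{-1/\beta}I_d(\beta\varepsilon R/2)^d$. It follows that $n\le A\Lambda$ for some $A=A(d,\beta)$, which is (20).

Fejér monotonicity is (9). The sequence is thus bounded, and by (20) it has a cluster point in $C$. By (9) it converges to this point. ∎

**Definition 12** The tuple $(C_1,\dots,C_N)$ is *Hölder regular* on a set $S$, with *exponent* $\gamma\in(0,1]$ and *modulus* $\kappa$, if $d_C\le\kappa f^\gamma$ on $S$. Bounded linear regularity means that this holds with $\gamma=1$ on every bounded set.

**Theorem 13** *Under the assumptions of Theorem 11, let $R=d_C(x^0)$. Suppose that $(C_1,\dots,C_N)$ is Hölder regular on $B(P_Cx^0,R)$ with exponent $\gamma$ and modulus $\kappa$. Then $\{x^n\}$ converges linearly to some $\bar x\in C$:*

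$$\|x^n-\bar x\|\le2\kappa(eR)^\gamma e^{-\gamma n/A}\qquad\forall n\ge0.$$

*The rate $e^{-\gamma/A}$ depends only on $d$, $\beta$ and $\gamma$.*

*Proof.* By (9), the iterates stay in $B(P_Cx^0,R)$ and $d_C(x^n)$ is nonincreasing. Hence $d_C(x^n)\le\kappa\min_{k\le n}f(x^k)^\gamma$. Applying (9) with $c=P_Cx^n$ to all later steps gives $\|x^n-\bar x\|\le2d_C(x^n)$. Now use (20). ∎

**Remark 14** Theorem 13 adds information even when $\gamma=1$. The rate obtained in the usual way from (9) and the depth condition tends to 1 as $\kappa\to\infty$, and Kiwiel and Lopuch (1996) obtain independence of the starting point under global linear regularity. For given $d$ and $\beta$, our rate is the same for all boundedly linearly regular problems and all starting points.

For an application we quote the Łojasiewicz inequality (Bochnak, Coste and Roy, 1998, Cor. 2.6.7).

**Fact 15** *If $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^k\le c|f|$ on that set for some integer $k\ge1$ and some $c>0$.*

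**Corollary 16** *Under the assumptions of Theorem 11, if the sets $C_i$ are semialgebraic, then $\{x^n\}$ converges linearly to a point of $C$.*

*Proof.* Distance functions of semialgebraic sets are semialgebraic. Apply Fact 15 to $f$ and $d_C$ on $B(P_Cx^0,R)$, and then Theorem 13. ∎

We close with the two limiting examples. The first adapts the resisting oracle of Nemirovski and Yudin (1983).

**Example 17** *The geometric order in (20) cannot be improved for $d=N=2$ and $\beta=1/\sqrt2$.* Consider any deterministic method that starts at $x^0=0$ and chooses its points $x^n=(\xi_n,\upsilon_n)$ from the approximate projections received so far.

Put $I_0=[0,1]$. If $\xi_n$ is at most the midpoint of $I_n$, let $I_{n+1}$ be the right quarter of $I_n$ and $\varphi_n(\xi)=2^{-n}(\min I_{n+1}-\xi)$. Otherwise let $I_{n+1}$ be the left quarter and $\varphi_n(\xi)=2^{-n}(\xi-\max I_{n+1})$. Define

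$$\varphi=\sup_n\varphi_n,\qquad C_1=\{\upsilon\le0\},\qquad C_2=\{\upsilon\ge\varphi(\xi)\}.$$

If $\xi^*$ is the common point of the intervals, then $(\xi^*,0)\in C$, so $d_C(x^0)\le1$.

The distance from $\xi_n$ to $I_{n+1}$ is at least the length $4^{-n-1}$ of $I_{n+1}$. For $k>n$, the zero of $\varphi_k$ lies in $I_{n+1}$. Hence $\varphi_n(\xi_n)\ge8^{-n}/4$, and $\varphi_k(\xi_n)\le\varphi_n(\xi_n)$ for $k>n$. So $\varphi(\xi_n)=\varphi_j(\xi_n)$ for some $j\le n$ determined by $x^0,\dots,x^n$.

At iteration $n$ we supply the projections of $x^n$ on $C_1$ and on $\{\upsilon\ge\varphi_j(\xi)\}\supset C_2$. They satisfy (3), since $\varphi_j$ has slope at most 1 in absolute value. Yet for all $n$,

$$f(x^n)\ge\max\{\upsilon_n,(\varphi(\xi_n)-\upsilon_n)/\sqrt2\}\ge8^{-n}/12.$$

**Example 18** *The constant $A$ must depend on $d$.* Let $C_i=\{y:y_i\ge1\}$ for $i=1,\dots,d$, and $x^0=0$. Let each iteration project exactly on one remotest set. For any method whose steps are combinations of the normals found so far, $x^n$ has at most $n$ nonzero coordinates. Thus $f(x^n)\ge1$ for all $n<d$, while $d_C(x^0)=\sqrt d$. Hence (20) forces $A\ge(d-1)/(1+\frac12\ln d)$, and no such estimate holds uniformly in the dimension.
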